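\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\pc}{pc}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{The Sample Complexity of Replicable Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many samples a $\rho$-replicable algorithm needs for statistical $k$-medians, $k$-means, and $(k,p)$-clustering. The algorithms of \citet{EKMVZ} use a number of samples that is exponential in the dimension $d$ for general norms and quasi-polynomial in $k$ for the Euclidean norm. We show that in every norm, $\tilde O(k^2d^2/(\eps^2\rho^2\OPT))$ samples suffice for a $(1+\eps)$-approximation, and we prove a lower bound in $\ell_\infty$ that matches in all five parameters. For the Euclidean norm, we show that the sample complexity is $\tilde\Theta(k^2d/(\rho^2\OPT))$ for every constant approximation ratio greater than one. The algorithms attaining these rates take exponential time. We therefore also give a black-box reduction that turns a $\beta$-approximation oracle into a replicable $(1+\eps)\beta$-approximation with polynomially many samples. Its running time is $O(1/\eps)^d$ times a polynomial in every norm, and polynomial for fixed $\eps$ in the Euclidean norm. All of our algorithms output explicit centers.
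\end{abstract}

\section{Introduction}
Clustering is often the first analysis applied to a new data set, and the groups it finds are then reported as properties of the population. Such a report is more convincing if a second team, working from its own sample, finds the same groups. Standard methods do not promise this. A population may have many nearly optimal clusterings, and sampling noise decides which of them is returned.

\citet{ILPS} formalized this requirement as \emph{replicability}: two executions on independent samples, with the same random seed, should give identical outputs with high probability. \citet{EKMVZ} showed that $k$-medians and $k$-means can be approximated under this constraint. Their method replicably estimates the masses of the cells of a hierarchical grid, and the number of cells is exponential in the dimension. They identified the lack of dimensionality reduction for general norms as the obstacle to better bounds. They also left open both exponents other than $1$ and $2$ and lower bounds on the sample complexity. In this work, we determine the worst-case sample complexity up to logarithmic factors, for every constant exponent. We also show that polynomially many samples suffice within their black-box model and their running time.

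\subsection{Related Works}
\textbf{Replicable Clustering.} The closest work is \citet{EKMVZ}, whose bounds we recall in Section~\ref{sec:results}. If computation is free, polynomial sample bounds also follow from general tools, namely the reductions from differential privacy of \citet{BGH} and \citet{KKMV}, and replicable learners for finite classes. Learning a net of solutions to additive error $\eps\OPT$ in this way gives a bound that is quadratic in $kd/(\eps\OPT)$. Our first upper bound sharpens this argument to obtain the correct dependence on $\OPT$. We know of no earlier lower bounds for replicable clustering.

\textbf{Replicable Selection and Rounding.} We select among finitely many options with the exponential mechanism \citep{MT} and correlated sampling. This combination is due to \citet{GKM21}; see also \citet{BGH} and \citet{HLYY}. For vectors we use the rounding scheme of \citet{KORW}, whose connection to replicability was developed by \citet{HIKLY}.

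\textbf{Lower Bounds.} \citet{BGH} adapted the fingerprinting method \citep{BUV,DSSUV} to replicability. \citet{HIKLY} and \citet{HLYY} proved nearly tight bounds for estimating the biases of many coins and their signs. Our Lemma~\ref{lem:finger} is a bound of this kind, which we prove directly. The main work is to embed $\Theta(kd)$ coins into a clustering instance. Splitting an instance into distant sites that compete for centers goes back to \citet{BLL}.

\textbf{Coresets and Dimensionality Reduction.} We use nets at geometrically decreasing scales around rough centers \citep{HM}, importance sampling \citep{FL}, and the dimensionality reduction of \citet{MMR}. The plan of projecting, clustering, and recovering centers in the original space follows the private algorithm of \citet{GKM20}. The error of that algorithm is a polynomial in $k$ whose degree depends on the accuracy. Computational barriers for private coresets are studied by \citet{GGKKKM}. Our reduction does not produce a replicable coreset. It uses the method of conditional expectations with estimated expectations, an idea that appears in the search-to-decision reduction of \citet{Gol}.

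\section{Setting \& Notation}
Fix an arbitrary norm $\|\cdot\|$ on $\R^d$. Samples are drawn independently from an unknown distribution $P$ on $\B:=\{x:\|x\|\le 1/2\}$. A \emph{solution} is a $k$-tuple $F$ of points of $\B$. We write $F(x)$ for the center nearest to $x$, with ties broken by index, and $\kappa(x,F):=\|x-F(x)\|\le1$.

\subsection{Clustering Methods}
\begin{prob}[Statistical $(k,p)$-Clustering]
Given samples from $P$, find a solution minimizing $\cost(F):=\E_{x\sim P}\,\kappa(x,F)^p$.
\end{prob}
\begin{prob}[Weighted $(k,p)$-Clustering]\label{prob:weighted}
Given $x_1,\dots,x_n\in\B$ and $w_1,\dots,w_n\ge0$, find a solution minimizing $\sum_i w_i\kappa(x_i,F)^p$.
\end{prob}
The cases $p=1$ and $p=2$ are $k$-medians and $k$-means. The optimal statistical cost $\OPT$ is assumed positive and is unknown to the algorithm. A \emph{$\beta$-approximation oracle} $\mathcal O$ solves Problem~\ref{prob:weighted} within a factor $\beta$. We take it to be deterministic (cf.\ Remark~\ref{rem:random}).

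The numbers $p,\beta\ge1$ are constants, and $\bar p:=\max\{2,p\}$. The constants $C,c$ and those hidden in $O(\cdot)$ may depend on $p$ and $\beta$, but not on the norm. The notation $\tilde O$ hides factors polylogarithmic in all parameters, including the inverse failure probability $1/\delta$. Running times count real arithmetic operations, norm evaluations, and oracle calls. For the purpose of constructing nets we assume $\|x\|_\infty\le\|x\|\le\|x\|_1$, which holds in the setting of \citet{EKMVZ}.

\subsection{Replicability}
\begin{defn}[\citealp{ILPS}]
An algorithm $\mathcal A$ is \emph{$\rho$-replicable} if $\Pr[\mathcal A(X;r)=\mathcal A(X';r)]\ge1-\rho$, where $X,X'$ are independent sequences of samples from $P$ and $r$ is a shared random seed.
\end{defn}
We prove replicability by comparing each execution with one that knows $P$.
\begin{defn}[Canonical Procedure]
A procedure is \emph{$\rho$-canonical} with a given guarantee if there is an \emph{ideal output}, determined by $P$, the inputs, and the seed, such that with probability at least $1-\rho$ the actual output equals the ideal output and satisfies the guarantee.
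\end{defn}
A $\rho$-canonical procedure is $2\rho$-replicable. Suppose several procedures are run in sequence with fresh seeds and samples, and each is canonical whenever the earlier guarantees hold. Then the composition is canonical and the parameters add, since we may feed each ideal output to the next procedure.

\section{Main Results}\label{sec:results}
For $k$-medians in a sign-invariant normalized norm, the main theorem of \citet{EKMVZ} gives a $(1+\eps)\beta$-approximation with sample complexity
\[
\tilde O\left(\frac{k^2d^2}{\eps^{12}\rho^6\OPT^{12}}+\frac{k^32^{18d}\Delta^{3d+3}}{\rho^2\eps^{3d+5}\OPT^3}\right),
\]
where $\Delta\in[1,d]$ is the diameter of the unit cube. Their bound for $k$-means is similar. We replace both by the optimal rate.

\begin{thm}[Informal]\label{thm:i1}
In every norm, a $(1+\eps)$-approximation for statistical $(k,p)$-clustering can be found $\rho$-replicably with
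\[
\tilde O\left(\frac{k^2d^2}{\eps^2\rho^2\OPT}\right)
\]
samples. In $\ell_\infty$, this is optimal up to logarithmic factors when $k\ge2$ and $d\ge C\log k$.
\end{thm}

In the Euclidean case, \citet{EKMVZ} obtain a constant ratio with $\tilde O(\poly(d/\OPT)(k/\rho)^{O(\log\log(k/\rho))})$ samples, and they output a labeling function instead of centers. Here the optimal rate is smaller than that of Theorem~\ref{thm:i1} by a factor of $d$.

\begin{thm}[Informal]\label{thm:i2}
Let $k\ge2$ and $d\ge C\log k$. For every constant ratio greater than one, the sample complexity of $\rho$-replicable Euclidean $(k,p)$-clustering with explicit centers is
\[
\tilde\Theta\left(\frac{k^2d}{\rho^2\OPT}\right).
\]
\end{thm}

The algorithms behind these two theorems search through exponentially many solutions. With an oracle, we can trade some samples for time.

\begin{thm}[Informal]\label{thm:i3}
Given a $\beta$-approximation oracle, a $(1+\eps)\beta$-approximation can be found $\rho$-replicably in every norm with $\tilde O(\poly(k,d,1/\eps)/(\rho^2\OPT))$ samples. The running time is $(C/\eps)^d$ times a polynomial. For the Euclidean norm it is polynomial for every fixed $\eps$, while the degree of the sample bound remains independent of $\eps$.
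\end{thm}

\section{Overview of $(k,p)$-Clustering}
This section describes the algorithms for general norms. The proofs are in Appendix~\ref{apx:general}.

\subsection{Refinement}
We never estimate $\OPT$. Instead, we repeatedly halve a known upper bound on the cost of the current solution.

\begin{defn}[Refiner]
A \emph{$\beta$-refiner} receives small parameters $\eps,\rho$, a solution $F_0$, and a number $\Lambda\in(0,1]$ with $\cost(F_0)\le\Lambda$. It draws a predetermined number of samples and outputs a solution $F$. It is $O(\rho)$-canonical with the guarantee
\[
\cost(F)\le\beta\OPT+O(\eps\Lambda).
\]
\end{defn}
Logarithmically many rounds of refinement give a $(1+\eps)\beta$-approximation (cf.\ Proposition~\ref{prop:outer}). We always compare the \emph{square roots} of costs. The square root of an empirical mean has error about $n^{-1/2}$ whatever the mean is, and we need accuracy $\eps\sqrt\Lambda$. This is why our bounds are linear in $1/\OPT$. The simplest refiner replicably selects a nearly best solution from a net.

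\subsection{Replicable Synthetic Samples}
To use the oracle, we must give it the same input in both executions. Using $F_0$, we can move the data to a known set $U$ of size $\tilde O(k)(C/\eps)^d$ at little cost. Estimating all the masses on $U$ would again take exponentially many samples.

However, we only need one input on which the oracle happens to return a good solution. A random importance sample $S\in U^N$ of size $N=\tilde O(kd/\eps^{\bar p})$ is such an input, but it is not replicable. We fix its entries one at a time. Given a prefix, we can estimate the expected quality of the oracle's answer by completing the prefix with real samples and running the oracle. Some next entry does not worsen this expectation, and a nearly best entry can be selected replicably with a number of samples polylogarithmic in $|U|$. This is Algorithm~\ref{alg:synth}, where $V(S,T)$ measures the cost of the oracle's answer for $S$ on a validation sample $T$.

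\begin{algorithm}[h]
\caption{Replicable Synthetic Sample}\label{alg:synth}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a function $V$ and independent pairs $(S^b,T^b)$ with $S^b\in U^N$, for $b=1,\dots,B$.
\FOR{$i=1,\dots,N$}
\STATE For each $u\in U$, set $\hat g(u)\gets\frac1B\sum_b V\big((u_1,\dots,u_{i-1},u,S^b_{i+1},\dots,S^b_N),T^b\big)$.
\STATE Select $u_i$ with the scores $\hat g$ and a fresh seed (Lemma~\ref{lem:select}).
\ENDFOR
\STATE Output $(u_1,\dots,u_N)$.
\end{algorithmic}
\end{algorithm}

\subsection{Putting it Together}
\begin{thm}[Upper Bound of Theorem~\ref{thm:i1}; Formal]\label{thm:general}
Let $\eps,\rho,\delta\in(0,1)$. For every norm there is a $\rho$-replicable algorithm that, with probability at least $1-\delta$, draws $\tilde O(k^2d^2/(\eps^2\rho^2\OPT))$ samples and outputs a solution of cost at most $(1+\eps)\OPT$.
\end{thm}

\begin{thm}[Theorem~\ref{thm:i3}, General Norms; Formal]\label{thm:blackbox}
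Let $\eps,\rho,\delta\in(0,1)$. For every norm, given a $\beta$-approximation oracle, there is a $\rho$-replicable algorithm that, with probability at least $1-\delta$, draws
\[
\tilde O\left(\frac{k^5d^7}{\eps^{2+5\bar p}\rho^2\OPT}\right)
\]
samples, runs in time $(C/\eps)^d\poly(k,d,1/\eps,1/\rho,1/\OPT,\log(1/\delta))$, and outputs a solution of cost at most $(1+\eps)\beta\OPT$.
\end{thm}
When $k$ is exponentially large in $d$, the cubic dependence on $k$ of \citet{EKMVZ} is preferable to $k^5$. Remark~\ref{rem:largek} recovers it, with linear dependence on $1/\OPT$.

\section{The Euclidean Metric and Dimensionality Reduction}
In Euclidean space, we project the data to dimension $\tilde O(\eps^{-2})$ and run one of the refiners above. This gives a replicable partition. Finding its centers in $\R^d$ is a convex problem, which we regularize and then round. Each cluster is regularized at its own scale, which keeps the dependence on $1/\OPT$ linear. All $kd$ coordinates are rounded together, which gives the dependence $k^2d$. The proofs are in Appendix~\ref{apx:euclid}.

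\begin{thm}[Euclidean Upper Bounds; Formal]\label{thm:euclid}
Let $\eps,\rho,\delta\in(0,1)$ and let the norm be Euclidean. There are $\rho$-replicable algorithms with the following guarantees, each holding with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] The first draws $\tilde O(k^2d/(\eps^6\rho^2\OPT))$ samples and outputs a solution of cost at most $(1+\eps)\OPT$.
\item[(b)] The second uses a $\beta$-approximation oracle for Euclidean instances of any dimension and outputs a solution of cost at most $(1+\eps)\beta\OPT$. Its sample complexity and running time are, respectively,
\[
\tilde O\left(\frac{k^5\eps^{-16-5\bar p}+k^3d^2\eps^{-5}}{\rho^2\OPT}\right)
\quad\text{and}\quad
\poly(d)\left(\frac{2k\log(2/\delta)}{\eps\rho\OPT}\right)^{O(\eps^{-2}\log(2/\eps))}.
\]
\end{enumerate}
\end{thm}

\section{Lower Bounds}
Our hard distributions have $\Theta(kd)$ hidden parameters, and every good solution is correlated with them. Most of the mass lies on one atom, so only an $O(\OPT)$ fraction of the samples is informative. In the Euclidean instance, an informative sample concerns the $\Theta(d)$ parameters of one cluster. In $\ell_\infty$ it concerns a single parameter, which explains the additional factor of $d$. The proofs are in Appendix~\ref{apx:lower}.

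\begin{thm}[Lower Bounds of Theorems~\ref{thm:i1} and~\ref{thm:i2}; Formal]\label{thm:lower}
Let $k\ge2$, $d\ge C\log k$, and $\rho\le1/100$. Suppose an algorithm draws $n$ samples and, on every distribution with $\OPT\ge\tau$, is $\rho$-replicable and outputs a solution of cost at most $A\cdot\OPT$ with probability at least $0.99$.
\begin{enumerate}
\item[(a)] In $\ell_\infty$, if $A=1+\eps$ and $\eps,\tau\le c$, then $n\ge c\,k^2d^2/(\eps^2\rho^2\tau)$.
\item[(b)] In $\ell_2$, for every $A\ge1$ there is $c_A>0$, depending only on $A$ and $p$, such that if $\tau\le c_A$, then $n\ge c_A\,k^2d/(\rho^2\tau)$.
\end{enumerate}
The hard distributions have $\OPT=\Theta(\tau)$, with constants depending on $A$ in (b).
\end{thm}
Our upper bounds match in this model. Run them with $\rho/3$ in place of both $\rho$ and $\delta$, and stop them once they exceed their sample bound for $\OPT=\tau$.

\section{Conclusion \& Future Work}
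We found the optimal sample complexity of replicable $(1+\eps)$-approximate clustering in the worst case over norms, and of constant-ratio clustering in Euclidean space. Several questions remain. Our black-box algorithms do not attain the optimal rates, and for general norms their running time is still exponential in $d$. We have not determined the dependence on $\eps$ in the Euclidean case. Finally, we do not know whether a large constant ratio can be achieved in every norm with a number of samples nearly linear in $d$.

\begin{thebibliography}{99}
\bibitem[Bartlett et al.(1998)]{BLL} P.~Bartlett, T.~Linder, and G.~Lugosi. The minimax distortion redundancy in empirical quantizer design. \emph{IEEE Trans.\ Inf.\ Theory}, 1998.
\bibitem[Bousquet and Elisseeff(2002)]{BE} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2002.
\bibitem[Bun et al.(2014)]{BUV} M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.
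\bibitem[Bun et al.(2023)]{BGH} M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar, and J.~Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. \emph{STOC}, 2023.
\bibitem[Dadush(2013)]{Dad} D.~Dadush. A deterministic polynomial space construction for $\eps$-nets under any norm. arXiv:1311.6671, 2013.
\bibitem[Dwork et al.(2015)]{DSSUV} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan. Robust traceability from trace amounts. \emph{FOCS}, 2015.
\bibitem[Esfandiari et al.(2023)]{EKMVZ} H.~Esfandiari, A.~Karbasi, V.~Mirrokni, G.~Velegkas, and F.~Zhou. Replicable clustering. arXiv:2302.10359, 2023.
\bibitem[Feldman and Langberg(2011)]{FL} D.~Feldman and M.~Langberg. A unified framework for approximating and clustering data. \emph{STOC}, 2011.
\bibitem[Ghazi et al.(2020)]{GKM20} B.~Ghazi, R.~Kumar, and P.~Manurangsi. Differentially private clustering: Tight approximation ratios. \emph{NeurIPS}, 2020.
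\bibitem[Ghazi et al.(2021)]{GKM21} B.~Ghazi, R.~Kumar, and P.~Manurangsi. User-level differentially private learning via correlated sampling. \emph{NeurIPS}, 2021.
\bibitem[Ghazi et al.(2026)]{GGKKKM} B.~Ghazi, C.~Guzm\'an, P.~Kamath, A.~Knop, R.~Kumar, and P.~Manurangsi. Computational hardness of private coreset. arXiv:2602.17488, 2026.
\bibitem[Goldreich(2011)]{Gol} O.~Goldreich. In a world of P=BPP. In \emph{Studies in Complexity and Cryptography}, 2011.
\bibitem[Har-Peled and Mazumdar(2004)]{HM} S.~Har-Peled and S.~Mazumdar. On coresets for $k$-means and $k$-median clustering. \emph{STOC}, 2004.
\bibitem[Hopkins et al.(2024)]{HIKLY} M.~Hopkins, R.~Impagliazzo, D.~Kane, S.~Liu, and C.~Ye. Replicability in high dimensional statistics. arXiv:2406.02628, 2024.
\bibitem[Hopkins et al.(2025)]{HLYY} M.~Hopkins, S.~Liu, C.~Ye, and Y.~Yoshida. From generative to episodic: Sample-efficient replicable reinforcement learning. arXiv:2507.11926, 2025.
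\bibitem[Impagliazzo et al.(2022)]{ILPS} R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell. Reproducibility in learning. \emph{STOC}, 2022.
\bibitem[Kalavasis et al.(2023)]{KKMV} A.~Kalavasis, A.~Karbasi, S.~Moran, and G.~Velegkas. Statistical indistinguishability of learning algorithms. \emph{ICML}, 2023.
\bibitem[Kindler et al.(2008)]{KORW} G.~Kindler, R.~O'Donnell, A.~Rao, and A.~Wigderson. Spherical cubes and rounding in high dimensions. \emph{FOCS}, 2008.
\bibitem[Makarychev et al.(2019)]{MMR} K.~Makarychev, Y.~Makarychev, and I.~Razenshteyn. Performance of Johnson--Lindenstrauss transform for $k$-means and $k$-medians clustering. \emph{STOC}, 2019.
\bibitem[McSherry and Talwar(2007)]{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\end{thebibliography}

\appendix
\section{Useful Facts}
In the proofs of the upper bounds, we assume that $\eps$ and $\rho$ are smaller than a suitable constant. By a volume argument, $\B$ contains a $\gamma$-net of size at most $(3/\gamma)^d$ for $\gamma\le1$. A $\gamma$-net of the unit ball of size $(C/\gamma)^d$ can be computed deterministically in time $(C/\gamma)^d$ \citep{Dad}.

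\begin{fact}\label{fact:root}
If $a,b\ge0$ and $|a^{1/p}-b^{1/p}|=O(\eps\Lambda^{1/p})$, then $|a-b|=O(\eps)(a+\Lambda)$.
\end{fact}
\begin{proof}
By the mean value theorem, $|a-b|\le O(\eps\Lambda^{1/p})(a^{1/p}+\Lambda^{1/p})^{p-1}$.
\end{proof}

\begin{lem}\label{lem:sqrt}
Let $\hat\mu$ be the average of $n$ i.i.d.\ variables in $[0,1]$ with mean $\mu$. Then
\[
\E(\sqrt{\hat\mu}-\sqrt\mu)^2\le1/n\qquad\text{and}\qquad\Pr[|\sqrt{\hat\mu}-\sqrt\mu|>t]\le2e^{-nt^2}.
\]
\end{lem}
\begin{proof}
We may assume $\mu>0$. The first bound follows from $(\sqrt{\hat\mu}-\sqrt\mu)^2\le(\hat\mu-\mu)^2/\mu$ and $\mathrm{Var}(\hat\mu)\le\mu/n$. For the second, the Chernoff--Hoeffding bound shows that $\hat\mu$ lies beyond $a$ with probability at most $e^{-n\,\mathrm{KL}(a\|\mu)}$. Since KL divergence dominates squared Hellinger distance, $\mathrm{KL}(a\|\mu)\ge(\sqrt a-\sqrt\mu)^2$.
\end{proof}

\begin{thm}[\citealp{KORW}]\label{thm:round}
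For every $D$ there is a random map $\rd:\R^D\to\mathbb Z^D$ such that, for all $x,y$,
\[
\|\rd(x)-x\|_\infty\le1\qquad\text{and}\qquad\Pr[\rd(x)\ne\rd(y)]\le\omega\|x-y\|_2,
\]
where $\omega$ is an absolute constant.
\end{thm}
The \emph{shifted grid} $\rd(x)=\lfloor x+s\rfloor$, with $s$ uniform in $[0,1)^D$, has the same properties with $\omega=\sqrt D$ and takes linear time. We use whichever scheme is appropriate.

\begin{lem}\label{lem:means}
Let $\mu_1,\dots,\mu_D$ be the means under $P$ of known $[0,1]$-valued functions, and let $\iota>0$. With $\lceil\omega^2D/(\iota\rho)^2\rceil$ samples, we can $\rho$-canonically compute numbers $\bar\mu_j$ with $\iota\le\sqrt{\bar\mu_j}-\sqrt{\mu_j}\le3\iota$. In particular,
\[
\mu_j+\iota^2\le\bar\mu_j\le10(\mu_j+\iota^2).
\]
\end{lem}
\begin{proof}
Let $\hat v=(\sqrt{\hat\mu_j}/\iota)_j$ and output $\bar\mu_j=\iota^2(\rd(\hat v)_j+2)^2$. The ideal output uses $v=(\sqrt{\mu_j}/\iota)_j$ instead and satisfies the guarantee. By Lemma~\ref{lem:sqrt}, the two differ with probability at most $\omega\,\E\|\hat v-v\|_2\le\omega\sqrt{D/n}/\iota\le\rho$.
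\end{proof}

\section{$(k,p)$-Clustering}\label{apx:general}
\subsection{Replicable Selection}
Let $\Sigma$ be a finite set with unknown scores $g:\Sigma\to\R$ and random estimates $\hat g$. Given an accuracy $\alpha$ and a failure probability $\delta$, put $\ell=\ln(3|\Sigma|/\delta)$ and $\lambda=2\ell/\alpha$. The seed consists of independent standard exponential variables $(E_u)_{u\in\Sigma}$, which are independent of $\hat g$. The actual and ideal outputs are
\[
\hat u=\argmin_u E_ue^{\lambda\hat g(u)},\qquad u^\circ=\argmin_u E_ue^{\lambda g(u)}.
\]

\begin{lem}\label{lem:select}
Suppose $\Pr[|\hat g(u)-g(u)|>t]\le2e^{-nt^2}$ for each $u$ and $t>0$, where $n\ge1600\,\ell^2/(\alpha\rho)^2$. Then $\Pr[\hat u\ne u^\circ]\le\rho$. Moreover, each of $\hat u$ and $u^\circ$ has score at most $\min g+\alpha$ with probability at least $1-\delta$.
\end{lem}
\begin{proof}
The law of $u^\circ$ is $\nu_u\propto e^{-\lambda g(u)}$. Hence $g(u^\circ)>\min g+\alpha/2$ with probability at most $|\Sigma|e^{-\ell}=\delta/3$. The same holds for $\hat u$ and $\hat g$. Also, $\max|\hat g-g|\le\alpha/4$ except with probability $2|\Sigma|e^{-n\alpha^2/16}\le2\delta/3$. This proves the accuracy claims.

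Now condition on $\hat g$ and put $\xi_u=\lambda(\hat g(u)-g(u))$. Both outputs equal $u$ when $E_v>E_u(\nu_v/\nu_u)\max\{1,e^{\xi_u-\xi_v}\}$ for all $v\ne u$. Using $1/z\ge2-z$, this has probability
\[
\frac{\nu_u}{\sum_v\nu_v\max\{1,e^{\xi_u-\xi_v}\}}\ge\nu_u\Big(2-\sum_v\nu_ve^{|\xi_u|+|\xi_v|}\Big).
\]
Summing over $u$ and applying Jensen's inequality, the conditional probability of disagreement is at most $\sum_u\nu_u(e^{2|\xi_u|}-1)$. Since $\nu$ does not depend on $\hat g$, it remains to note that
\[
\E\big[e^{2|\xi_u|}-1\big]\le\int_0^\infty4\lambda e^{2\lambda t-nt^2}\,dt\le4\lambda e^{\lambda^2/n}\sqrt{\pi/n}\le\frac{20\lambda}{\sqrt n}\le\rho.\qedhere
\]
\end{proof}
By Lemma~\ref{lem:sqrt}, this applies to the scores $\sqrt{\cost(F)}$ of any finite list of solutions, estimated from $n$ samples.

\subsection{From Refinement to Approximation}
\begin{prop}\label{prop:outer}
Suppose there is a $\beta$-refiner using $\tilde O(H/(\rho^2\Lambda))$ samples, where $H\ge\eps^{-2}$ is a polynomial in $k,d,1/\eps$ with nonnegative coefficients. Then there is a $\rho$-replicable algorithm that, with probability at least $1-\delta$, draws $\tilde O(H/(\rho^2\OPT))$ samples and outputs a solution of cost at most $(1+\eps)\beta\OPT$. On this event it makes polylogarithmically many calls to the refiner, all with $\Lambda\ge\OPT$.
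\end{prop}
\begin{proof}
Assume $\delta\le\rho$, put $\gamma=\eps/16$, and start from any solution $F_0$. In round $t=0,1,\dots$, set
\[
\Lambda=2^{-t},\qquad\rho_t=\frac{\rho}{20(t+1)^2},\qquad\delta_t=\frac{\delta}{20(t+1)^2},\qquad s=\lceil\log_2(1/\delta_t)\rceil.
\]
We maintain the invariant $\cost(F_t)\le\Lambda$. The round has three steps, with fresh seeds and samples. Both selections use the parameters $\rho_t,\delta_t$.
\begin{enumerate}
\item Run the refiner $s$ times independently on $(F_t,\Lambda)$. Scale its parameters so that each run is $(\rho_t/s)$-canonical with the guarantee $\cost\le\beta\OPT+\gamma\Lambda$.
\item Select one of the $s$ outputs, say $G$, using the scores $\sqrt{\cost}$ and accuracy $\gamma\sqrt\Lambda$.
\item Select between \emph{continue}, with score $\sqrt{\cost(G)}$, and \emph{stop}, with score $0.6\sqrt\Lambda$, to accuracy $0.1\sqrt\Lambda$. In the first case set $F_{t+1}=G$. In the second, output $G$.
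\end{enumerate}
Each run in Step 1 succeeds with probability at least $1/2$. Hence, except with probability $3\delta_t$, some run succeeds and both selections are accurate. On this event,
\[
\sqrt{\cost(G)}\le\sqrt{\beta\OPT+\gamma\Lambda}+\gamma\sqrt\Lambda.
\]
If we continue, then $\cost(G)\le0.49\Lambda$ and the invariant is preserved. If we stop, then $\Lambda\le4\cost(G)$, so $(1-2\gamma)^2\cost(G)\le\beta\OPT+4\gamma\cost(G)$. This gives $\cost(G)\le\beta\OPT/(1-8\gamma)\le(1+\eps)\beta\OPT$.

The invariant implies $\Lambda\ge\OPT$, which bounds the number of rounds and of samples. The total failure probability is at most $\sum_t3\delta_t\le\delta$. Round $t$ is $(3\rho_t+3\delta_t)$-canonical, and these parameters sum to at most $\rho/2$.
\end{proof}

\begin{prop}\label{prop:exhaustive}
In every norm there is a $1$-refiner using $\tilde O(k^2d^2/(\eps^2\rho^2\Lambda))$ samples.
\end{prop}
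\begin{proof}
Let $\Sigma$ consist of all $k$-tuples from an $\eps\Lambda$-net of $\B$, so that $\ln|\Sigma|\le kd\ln(3/(\eps\Lambda))$. Some member of $\Sigma$ has cost at most $\OPT+p\eps\Lambda$. Apply Lemma~\ref{lem:select} to the scores $\sqrt{\cost}$ with $\alpha=\eps\sqrt\Lambda$ and $\delta=\rho$. Since $\OPT\le\Lambda$, the selected solution has cost at most $(\sqrt{\OPT+p\eps\Lambda}+\eps\sqrt\Lambda)^2=\OPT+O(\eps\Lambda)$.
\end{proof}

\subsection{Replicable Synthetic Samples}
\begin{lem}\label{lem:synth}
Let $\tilde Q$ be a distribution on a finite set $U$, let $T$ be an auxiliary random variable, and let $V(S,T)\in[0,1]$ be a known function of $S\in U^N$ and $T$. Put $\phi(S)=\E_TV(S,T)$. Suppose Algorithm~\ref{alg:synth} receives
\[
B=\Theta\left(\frac{N^4\log^2(N|U|/\rho)}{\eps^2\rho^2}\right)
\]
independent pairs, each consisting of a draw from $\tilde Q^N$ and an independent copy of $T$. Then it is $\rho$-canonical with the guarantee $\phi(S)\le\E_{S'\sim\tilde Q^N}\phi(S')+\eps$.
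\end{lem}
\begin{proof}
For a prefix $\sigma$, let $\phi(\sigma)$ be the expectation of $\phi$ when $\sigma$ is completed by independent draws from $\tilde Q$. Then
\[
\min_u\phi(\sigma u)\le\E_{u\sim\tilde Q}\,\phi(\sigma u)=\phi(\sigma).
\]
Every selection uses accuracy $\eps/N$, and $\rho/(2N)$ for both probability parameters. The ideal execution uses the exact scores $g(u)=\phi(\sigma u)$. Except with probability $\rho/2$, each of its steps increases $\phi$ by at most $\eps/N$, so its output satisfies the guarantee.

The ideal prefix $\sigma$ before step $i$ depends only on the earlier seeds. It is therefore independent of the data and of the seed of step $i$. Given $\sigma$, the estimate $\hat g(u)$ computed with this prefix is an average of $B$ independent variables in $[0,1]$ with mean $\phi(\sigma u)$. By Hoeffding's inequality and Lemma~\ref{lem:select}, selecting with these estimates differs from the ideal step with probability at most $\rho/(2N)$. If none of these $N$ events occurs, then the actual and ideal executions coincide, by induction on $i$.
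\end{proof}

\subsection{The Black-Box Refiner}
We are given $F_0=(f_1,\dots,f_k)$ and $\Lambda$. We construct $U$, $\tilde Q$, and $V$ in turn.

\textbf{Discretization.} Let $\Pi$ be the radial retraction onto $\B$. For $x\in\B$ we have $\|u-\Pi(u)\|=(\|u\|-1/2)_+\le\|u-x\|$, and so $\|x-\Pi(u)\|\le2\|x-u\|$. Let $\mathcal N$ be an $\eps$-net of the unit ball, let $J=\lceil\log_2(1/(\eps\Lambda))\rceil$, and define
\[
U=F_0\cup\{\Pi(f+2^{-i}v):f\in F_0,\ v\in\mathcal N,\ 0\le i\le J\}.
\]
Then $|U|\le\tilde O(k)(C/\eps)^d$. Let $R(x)$ be the point of $U$ nearest to $x$, and let $Q$ be the law of $R(x)$.

If $\kappa(x,F_0)\le2^{-J}$, then $\|x-R(x)\|\le\eps\Lambda\le\eps\Lambda^{1/p}$. Otherwise, choosing $i$ with $2^{-i-1}<\kappa(x,F_0)\le2^{-i}$ shows that $\|x-R(x)\|\le4\eps\kappa(x,F_0)$. Thus $(\E\|x-R(x)\|^p)^{1/p}\le5\eps\Lambda^{1/p}$. By Minkowski's inequality and Fact~\ref{fact:root}, the cost under $Q$ of every solution $G$ satisfies
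\begin{equation}\label{eq:snap}
|\cost_Q(G)-\cost(G)|=O(\eps)(\cost(G)+\Lambda).
\end{equation}

\textbf{Importance sampling.} For $u\in U$, let $j(u)$ be the index of $F_0(u)$ and let $r(u)=\kappa(u,F_0)$. By \eqref{eq:snap}, $\E_Qr^p=O(\Lambda)$. Let $w_j=Q\{u:j(u)=j\}$. Lemma~\ref{lem:means}, with the shifted grid and $O(k^3/(\rho^2\Lambda))$ samples, gives numbers with
\[
w_j+\Lambda/k\le\bar w_j\le10(w_j+\Lambda/k).
\]
Fix such numbers and define
\[
a(u)=\frac13\Big(\Lambda+r(u)^p+\frac{\Lambda}{k\bar w_{j(u)}}\Big)\le1,\qquad Z=\E_Qa,\qquad\tilde Q(u)=\frac{a(u)Q(u)}Z,\qquad W(u)=\frac Z{a(u)}.
\]
We have $\Lambda/3\le Z=O(\Lambda)$, and consequently
\begin{equation}\label{eq:W}
W(u)=O(1),\qquad W(u)r(u)^p=O(\Lambda),\qquad W(u)=O(k\bar w_{j(u)}).
\end{equation}
For $S=(u_1,\dots,u_N)$, put $\cost_S(G)=\frac1N\sum_iW(u_i)\kappa(u_i,G)^p$. Let $\mathcal O(S)$ be the oracle's answer on the points $u_i$ with the known weights $1/a(u_i)$. It is a $\beta$-approximation for $\cost_S$, since the unknown factor $Z/N$ only rescales the objective.

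\begin{lem}\label{lem:coreset}
For a suitable $N=\tilde O(kd/\eps^{\bar p})$, with probability at least $1-\eps$ over $S\sim\tilde Q^N$, every solution $G$ satisfies $|\cost_S(G)-\cost(G)|=O(\eps)(\cost(G)+\Lambda)$.
\end{lem}
\begin{proof}
By \eqref{eq:snap}, it suffices to prove this with $\cost_Q$ in place of $\cost$. Let $\hat w_j=\frac1N\sum_iW(u_i)\one\{j(u_i)=j\}$. Its summands have mean $w_j\le\bar w_j$ and are bounded by $O(k\bar w_j)$. By Bernstein's inequality, $|\hat w_j-w_j|\le\eps\bar w_j$ for all $j$, except with probability $2ke^{-\Omega(N\eps^2/k)}$.

Fix $G$, and put $M=\cost_Q(G)+\Lambda$, $b_j=\kappa(f_j,G)$, and $b(u)=b_{j(u)}$. The triangle inequality gives $|\kappa(u,G)-b(u)|\le r(u)$. It follows that
\[
\E_Q(r+b)^p=O(M),\qquad\sum_j\bar w_jb_j^p=O(M).
\]
Write $\kappa(u,G)^p=b(u)^p+\psi(u)+e(u)$, where $\psi$ is supported on $\{\eps b\le r\}$ and $e$ on its complement. Then $|e|=O(\eps)b^p$. On the event for the $\hat w_j$ above, the terms $b^p$ and $e$ therefore contribute $O(\eps M)$ to $|\cost_S(G)-\cost_Q(G)|$.

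On the support of $\psi$ we have $|\psi|\le pr(r+b)^{p-1}$ and $r\le r+b\le2r/\eps$. Hence
\[
|\psi|=O(\eps^{1-p})r^p,\qquad\psi^2=O(\eps^{2-\bar p})r^p(r+b)^p.
\]
By \eqref{eq:W}, $|W\psi|=O(\eps^{1-p}\Lambda)$ and $\E_{\tilde Q}(W\psi)^2=\E_QW\psi^2=O(\eps^{2-\bar p}\Lambda M)$. Since $M\ge\Lambda$, Bernstein's inequality shows that the sample average of $W\psi$ is within $\eps M$ of $\E_Q\psi$, except with probability $2e^{-\Omega(N\eps^{\bar p})}$.

Take a union bound over the at most $(3/(\eps\Lambda))^{kd}$ solutions with centers in an $\eps\Lambda$-net. Since $W=O(1)$, moving every center by at most $\eps\Lambda$ changes both costs by $O(\eps\Lambda)$. The claim thus extends to all solutions.
\end{proof}

\begin{prop}\label{prop:blackbox}
Given a $\beta$-approximation oracle, there is a $\beta$-refiner that uses $\tilde O(k^5d^7/(\eps^{2+5\bar p}\rho^2\Lambda))$ samples and time $(C/\eps)^d\poly(k,d,1/\eps,1/\rho,1/\Lambda)$.
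\end{prop}
\begin{proof}
On the event of Lemma~\ref{lem:coreset}, compare $\mathcal O(S)$ with an optimal solution and use $\OPT\le\Lambda$. This gives $\cost(\mathcal O(S))\le\Theta_0$ for a fixed number $\Theta_0=\beta\OPT+O(\eps\Lambda)\le2\beta\Lambda$.

Let $T$ consist of $\lceil1/(\eps^2\Lambda)\rceil$ samples from $P$, and let $\widehat{\cost}_T$ be the empirical cost on $T$. Define
\[
v(z)=\min\Big\{1,\sqrt{z/(4\beta\Lambda)}\Big\},\qquad V(S,T)=v\big(\widehat{\cost}_T(\mathcal O(S))\big).
\]
By Lemma~\ref{lem:sqrt}, $|\phi(S)-v(\cost(\mathcal O(S)))|\le\eps$ for every $S$. Hence $\E_{S\sim\tilde Q^N}\phi(S)\le v(\Theta_0)+2\eps$. Lemma~\ref{lem:synth} now canonically produces $S$ with
\[
v(\cost(\mathcal O(S)))\le v(\Theta_0)+4\eps<1.
\]
We output $\mathcal O(S)$. Its cost is at most $(\sqrt{\Theta_0}+8\eps\sqrt{\beta\Lambda})^2=\beta\OPT+O(\eps\Lambda)$.

To draw from $\tilde Q$, sample $x\sim P$ and accept $R(x)$ with probability $a(R(x))$. In an infinite stream of proposals, the accepted points are i.i.d.\ with law $\tilde Q$. Since $Z\ge\Lambda/3$, the first $\lceil6BN/\Lambda\rceil$ proposals contain the required $BN$ points except with probability $e^{-BN/4}\le\rho$. In the exceptional case we output $F_0$.

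Since $N\ge\eps^{-2}$, the total number of samples, including the validation samples, is $O(BN/\Lambda)$. As $\log|U|=\tilde O(d)$, this is $\tilde O(N^5d^2/(\eps^2\rho^2\Lambda))$. There are $N|U|B+1$ oracle calls, and the remaining work is $(C/\eps)^d$ times a polynomial.
\end{proof}

\begin{remark}[Randomized Oracles]\label{rem:random}
Suppose the oracle succeeds only with constant probability. Repeat it and keep the best answer, so that it fails with probability at most $\eps\rho$, and draw its coins once from the seed. By Markov's inequality, with probability $1-\rho$ the resulting deterministic oracle fails on $S\sim\tilde Q^N$ with probability at most $\eps$. This adds only $\eps$ to $\E\phi(S)$.
\end{remark}

\begin{remark}[Large $k$]\label{rem:largek}
Alternatively, estimate every mass $Q(u)$ by Lemma~\ref{lem:means}, with the shifted grid and $\iota=\eps\sqrt{\Lambda/|U|}$, and call the oracle once. By the triangle inequality in $\ell_2(U)$, the square root of every cost changes by at most $3\eps\sqrt\Lambda$. This is a $\beta$-refiner using $O(|U|^3/(\eps^2\rho^2\Lambda))$ samples. The proof of Proposition~\ref{prop:outer} then gives the sample bound $\tilde O(k^3(C/\eps)^{3d+2}/(\rho^2\OPT))$.
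\end{remark}

\subsection{Putting it Together}
\begin{proof}[Proof of Theorems~\ref{thm:general} and~\ref{thm:blackbox}]
Apply Proposition~\ref{prop:outer} to the refiners of Propositions~\ref{prop:exhaustive} and~\ref{prop:blackbox}, respectively.
\end{proof}

\section{The Euclidean Metric and Dimensionality Reduction}\label{apx:euclid}
We construct a refiner for the Euclidean norm. First round the coordinates of every sample toward zero, to multiples of $\eps\Lambda/\sqrt d$. This changes every cost by at most $p\eps\Lambda$. We may therefore assume that $P$ has finite support and that $\cost(F_0)\le2\Lambda$.

For a labeling $h$ with values in $[k]$, define its \emph{partition cost} by
\[
\pc(h)=\min_{z_1,\dots,z_k}\E\|x-z_{h(x)}\|^p.
\]
Projection onto $\B$ is nonexpansive, so the minimum is attained in $\B$. Also, $\OPT=\min_h\pc(h)$.

\subsection{Recovering the Centers}
The next lemma uses the stability of regularized empirical risk minimization \citep{BE}.

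\begin{lem}\label{lem:lift}
Let $h$ be known and put $L_j(z)=\E[\one\{h(x)=j\}\|x-z\|^p]$. Suppose we know points $o_j\in\B$ with $\sum_jL_j(o_j)=O(\Lambda)$. Then, with $O(\omega^2k^2d/(\eps^5\rho^2\Lambda))$ samples, we can $O(\rho)$-canonically compute a solution of cost at most $\pc(h)+O(\eps\Lambda)$. Here $\omega=O(1)$ if we use Theorem~\ref{thm:round}. With the shifted grid, $\omega=O(\sqrt{kd})$ and the running time is polynomial.
\end{lem}
\begin{proof}
\emph{Scales.} Put $\iota^2=\eps\Lambda/k$. Apply Lemma~\ref{lem:means} to the $2k$ means $w_j=\Pr[h(x)=j]$ and $c_j=L_j(o_j)$, which is within the sample budget. Fix estimates $\bar w_j,\bar c_j$ satisfying its guarantee, and let $R_j=\min\{1,(\bar c_j/\bar w_j)^{1/p}\}$. Then
\[
\bar c_j\ge\iota^2,\qquad\sum_j\bar c_j=O(\Lambda),\qquad w_jR_j^p\le\bar c_j.
\]
Define
\[
z_j=\argmin_{z\in\B}\ L_j(z)+\eps\bar c_j\frac{\|z-o_j\|^2}{R_j^2},
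\]
and let $\hat z_j$ be the minimizer when $L_j$ is replaced by its empirical version $\hat L_j$ on $n$ fresh samples. Apply $\rd$ to the vector $(\sqrt d\,\hat z_j/(\eps R_j))_j\in\R^{kd}$, undo the scaling, and project each center onto $\B$. This is our output. The ideal output is obtained in the same way from the $z_j$.

\emph{Cost of the ideal output.} Comparing with $o_j$ gives $L_j(z_j)\le\bar c_j$. We claim that
\begin{equation}\label{eq:reg}
L_j(z_j)\le\min L_j+O(\eps\bar c_j)+\iota^2.
\end{equation}
If $w_j\le\iota^2$, this holds because $L_j\le w_j$ on $\B$. Otherwise $\bar w_j\le20w_j$. Let $z_j^*\in\B$ minimize $L_j$. By Minkowski's inequality,
\[
w_j^{1/p}\|z_j^*-o_j\|\le L_j(z_j^*)^{1/p}+L_j(o_j)^{1/p}\le2\bar c_j^{1/p}.
\]
Together with $\|z_j^*-o_j\|\le1$, this gives $\|z_j^*-o_j\|\le40R_j$. Comparing $z_j$ with $z_j^*$ proves \eqref{eq:reg}.

Rounding moves $z_j$ by at most $\eps R_j$. It thus changes $L_j^{1/p}$ by at most $\eps\bar c_j^{1/p}$, and changes $L_j$ by $O(\eps\bar c_j)$. Summing over $j$ gives the guarantee.

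\emph{Agreement.} By first-order optimality of $z_j$, we can choose subgradients $s_j(x)$ of $z\mapsto\one\{h(x)=j\}\|x-z\|^p$ at $z_j$ such that
\[
\big\langle\E s_j+2\eps\bar c_j(z_j-o_j)/R_j^2,\ z-z_j\big\rangle\ge0\qquad\text{for all }z\in\B.
\]
Let $\zeta_j$ be the empirical mean of $s_j$ minus $\E s_j$. The empirical objective at $z\in\B$ then exceeds its value at $z_j$ by at least $\langle\zeta_j,z-z_j\rangle+\eps\bar c_j\|z-z_j\|^2/R_j^2$. Hence $\|\hat z_j-z_j\|\le R_j^2\|\zeta_j\|/(\eps\bar c_j)$.

We have $\|s_j(x)\|\le p\one\{h(x)=j\}\|x-z_j\|^{p-1}$. For $R,t\in[0,1]$, we also have $R^2t^{2p-2}\le\max\{R,t\}^{2p}\le R^p+t^p$. Therefore
\[
\E\frac{\|\hat z_j-z_j\|^2}{R_j^2}\le\frac{R_j^2\,\E\|s_j\|^2}{\eps^2\bar c_j^2n}\le\frac{p^2(w_jR_j^p+L_j(z_j))}{\eps^2\bar c_j^2n}\le\frac{2p^2k}{\eps^3\Lambda n}.
\]
The actual and ideal inputs to $\rd$ are thus at mean squared distance at most $2p^2k^2d/(\eps^5\Lambda n)$. For the stated $n$, they are rounded differently with probability at most $\rho$.

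Finally, $\hat z_j$ solves a strongly convex program. It can be computed in polynomial time to within the statistical error above, which affects only constants.
\end{proof}

\subsection{Dimensionality Reduction}
Let $\pi$ be an $m\times d$ matrix with independent $N(0,1/m)$ entries, and let $\pc_\pi(h)$ be the partition cost when each $x$ is replaced by $\pi x$.

\begin{thm}[\citealp{MMR}, Theorem 1.3]\label{thm:mmr}
Let $P$ have finite support, let $\eps,\rho\in(0,1/4)$, and let $m\ge C\eps^{-2}\log(k/(\eps\rho))$. With probability at least $1-\rho$, every labeling $h$ satisfies $\pc(h)/(1+\eps)\le\pc_\pi(h)\le(1+\eps)\pc(h)$.
\end{thm}
The theorem is stated there for unweighted sets. The weighted form follows by repeating points, and is proved in the appendix of \citet{EKMVZ}.

Take $m=\lceil C\eps^{-2}\log(k/(\eps\rho\Lambda))\rceil$ and draw $\pi$ from the seed. Put $\chi(z)=(\|\pi z\|-2\|z\|)_+$. Gaussian concentration gives $\E_\pi\chi(z)^p=O(e^{-\Omega(m)})$ for $\|z\|\le1$. By Markov's inequality and a union bound, with probability $1-O(\rho)$ the conclusion of Theorem~\ref{thm:mmr} holds together with
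\begin{gather}
\E_x\big[\chi(x)^p+\chi(x-F_0(x))^p\big]\le\eps^p\Lambda,\label{eq:clip}\\
\|\pi f\|\le1\quad\text{and}\quad\|\pi(f-f')\|\ge\|f-f'\|/2\qquad\text{for all }f,f'\in F_0.\label{eq:pairs}
\end{gather}
Fix such a $\pi$. Let $y(x)$ be the projection of $\pi x/2$ onto the ball of radius $1/2$ in $\R^m$. We use primes for costs under the law of $y(x)$.

Since $\|2y(x)-\pi x\|\le\chi(x)$, Minkowski's inequality and \eqref{eq:clip} give $|2\pc'(h)^{1/p}-\pc_\pi(h)^{1/p}|\le\eps\Lambda^{1/p}$. By Fact~\ref{fact:root} and Theorem~\ref{thm:mmr},
\begin{equation}\label{eq:pc}
|2^p\pc'(h)-\pc(h)|=O(\eps)(\pc(h)+\Lambda)\qquad\text{for every }h.
\end{equation}
In particular, $2^p\OPT'\le\OPT+O(\eps\Lambda)$. Next, $\|y(x)-y(F_0(x))\|\le\kappa(x,F_0)+\chi(x-F_0(x))/2$, so \eqref{eq:clip} also gives
\begin{equation}\label{eq:start}
\E\|y(x)-y(F_0(x))\|^p\le3\Lambda.
\end{equation}
We may thus run a $\beta$-refiner in $\R^m$ on the samples $y(x)$, starting from $y(F_0)$ with the bound $\min\{1,3\Lambda\}$. It returns $G=(g_1,\dots,g_k)$ with $\cost'(G)\le\beta\OPT'+O(\eps\Lambda)=O(\Lambda)$. Let $h(x)$ be the index of the center of $G$ nearest to $y(x)$. Since $\pc'(h)\le\cost'(G)$, \eqref{eq:pc} yields
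\begin{equation}\label{eq:hgood}
\pc(h)\le\beta\OPT+O(\eps\Lambda).
\end{equation}

It remains to supply the points $o_j$. Let $o_j\in F_0$ minimize $\|y(o_j)-g_j\|$. If $h(x)=j$ and $f=F_0(x)$, then by \eqref{eq:pairs},
\[
\|f-o_j\|\le4\|y(f)-y(o_j)\|\le8\|y(f)-g_j\|\le8\|y(f)-y(x)\|+8\|y(x)-g_j\|.
\]
Combining this with $\cost(F_0)\le2\Lambda$, \eqref{eq:start}, and $\cost'(G)=O(\Lambda)$, we obtain $\E\|x-o_{h(x)}\|^p=O(\Lambda)$. Lemma~\ref{lem:lift} and \eqref{eq:hgood} now give a $\beta$-refiner in $\R^d$.

\subsection{Putting it Together}
\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
Recall that $m=\tilde O(\eps^{-2})$. For (a), use Proposition~\ref{prop:exhaustive} in $\R^m$ and the rounding of Theorem~\ref{thm:round} in Lemma~\ref{lem:lift}. The refiner draws
\[
\tilde O\left(\frac{k^2m^2\eps^{-2}+k^2d\eps^{-5}}{\rho^2\Lambda}\right)
\]
samples. For (b), use Proposition~\ref{prop:blackbox} in $\R^m$ and the shifted grid. The refiner draws
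\[
\tilde O\left(\frac{k^5m^7\eps^{-2-5\bar p}+k^3d^2\eps^{-5}}{\rho^2\Lambda}\right)
\]
samples and takes time $(C/\eps)^m$ times a polynomial. In both cases, Proposition~\ref{prop:outer} completes the proof.
\end{proof}

\section{Lower Bounds}\label{apx:lower}
\subsection{A Fingerprinting Lemma}
\begin{lem}\label{lem:finger}
Let $(P_\theta)_{\theta\in[-1,1]^D}$ be distributions on a common finite set, with positive probabilities that are smooth in $\theta$. Suppose their Fisher information matrices have norm at most $I$, and let $\rho\le1/100$. Suppose that, for every $\theta$, an algorithm using $n$ samples from $P_\theta$ is $\rho$-replicable and with probability at least $0.99$ outputs $y\in[-1,1]^D$ with
\begin{equation}\label{eq:corr}
\langle y,\theta\rangle\ge\|\theta\|_2^2-D/10.
\end{equation}
Then $nI\ge D/(10^4\rho^2)$.
\end{lem}
\begin{proof}
For a fixed seed there are finitely many possible outputs. Let $q_y(\theta)$ be the probability of output $y$. Choose a $C^1$ function $\psi$ that is $0$ on $[0,1/2]$ and $1$ on $[3/4,1]$, with $0\le\psi'\le5$. Define
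\[
Y(\theta)=\sum_y\psi(q_y(\theta))\,y.
\]
At most one term is nonzero, so $Y(\theta)\in[-1,1]^D$. Call the seed \emph{undecided} at $\theta$ if $\max_yq_y(\theta)\le3/4$. For such a seed, two executions disagree with probability $1-\sum_yq_y^2\ge1/4$. Hence, for each $\theta$, the seed is undecided with probability at most $4\rho$.

Draw $\theta$ uniformly from $[-1,1]^D$. We bound $\E\langle Y(\theta),\theta\rangle$ from both sides. For each $\theta$, the probability that the seed is decided but its majority output violates \eqref{eq:corr} is at most $\frac43\cdot0.01$. Thus $Y(\theta)$ satisfies \eqref{eq:corr} except with probability $0.054$, and in any case it falls short by at most $2D$. Therefore
\[
\E\langle Y(\theta),\theta\rangle\ge D/3-D/10-0.108D\ge D/10.
\]

On the other hand, integration by parts gives
\[
\E\langle Y(\theta),\theta\rangle=\E\sum_y\psi'(q_y(\theta))\sum_i\frac{1-\theta_i^2}2\,y_i\,\partial_iq_y(\theta).
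\]
The derivative of $q_y$ in a direction $v$ is the expectation of an indicator times the score of the sample in that direction. By Cauchy--Schwarz, it is at most $\sqrt{nI}\,\|v\|_2$ in absolute value. The inner sum is therefore at most $\frac12\sqrt{DnI}$. At most one $y$ has $\psi'(q_y)\ne0$, and this happens only if the seed is undecided. The expectation is thus at most $4\rho\cdot\frac52\sqrt{DnI}$. Comparing the two bounds proves the lemma.
\end{proof}
In both constructions below, $K=k-1$, and $\theta=(\theta_{ji})$ has $D=Kd'$ coordinates for some $d'\ge d/2$. We decode a vector $y$ from the output solution without using $\theta$, so the decoded output is replicable as well.

\subsection{The $\ell_\infty$ Norm}
\textbf{The instance.} We describe a weighted set in $[-10,10]^d$ and normalize it at the end. There is one coordinate with index $0$, there are $m=1+\lceil\log_2k\rceil$ \emph{address} coordinates $1,\dots,m$, and the other $d'$ coordinates have basis vectors $e'_1,\dots,e'_{d'}$. Choose distinct \emph{sites} $a_1,\dots,a_K$ whose address coordinates are $\pm10$, whose first address coordinate is $10$, and whose other coordinates vanish. Add the site $a_0=-e_1$. Put
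\[
\mu=\frac1{2p\,10^p},\qquad\eta=\frac{60\eps}\mu,
\]
and assume $\eps$ is small enough that $\eta\le1/2$. The instance consists of:
\begin{itemize}
\item \emph{anchors} $a_j\pm e_0$, each of weight $1/2$, for $0\le j\le K$;
\item \emph{probes} $a_j+10se'_i$, of weight $\mu(1+s\eta\theta_{ji})/(2d')$, for $1\le j\le K$, $i\in[d']$, and $s\in\{\pm1\}$;
\item an atom at the origin, of arbitrary weight.
\end{itemize}
The anchors keep one center near each site. Each center can then move toward one of the two probes in every direction $e'_i$, while the other probe is served from the origin.

For $y\in\{\pm1\}^D$, let $\Phi(y)$ be the total cost if each anchor is at distance $1$, the atom is at distance $0$, and each probe is at distance $10-\one\{s=y_{ji}\}$. With $\Gamma=10^p-9^p\ge1$,
\[
\Phi(y)=k+\mu K10^p-\frac{\mu\Gamma}{2d'}\big(D+\eta\langle y,\theta\rangle\big)\in[k,3k/2].
\]
The solution consisting of the origin and the points $a_j+\sum_iy_{ji}e'_i$ has cost at most $\Phi(y)$.

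\begin{lem}\label{lem:decode}
There is a map $F\mapsto y(F)\in\{\pm1\}^D$, independent of $\theta$, such that every solution $F$ has cost at least $\Phi(y(F))$.
\end{lem}
\begin{proof}
Let $u_j(f)=\max_{l\ne0}|f_l-a_{j,l}|$. Say that a center $f$ is \emph{near} site $j$ if $u_j(f)<4$. A center is near at most one site. Suppose $E$ sites have no near center and $E'$ sites have at least two. There are $k$ sites and $k$ centers, so $E'\le E$. If site $j$ has exactly one near center, call that center \emph{regular}, denote it by $f^j$, and put $t_j=(u_j(f^j)-1)_+$. For the other sites put $t_j=0$. The number of irregular centers is $E+E'\le2E$.

\emph{Anchors.} The anchors of a site with no near center cost at least $4$. Now consider a site with a regular center. Each of its two anchors is at distance at least $u_j(f^j)$ from $F$. The two distances sum to at least $2$, because either one of them is at least $4$ or both anchors are served by $f^j$. By convexity, these anchors cost at least $\max\{1,u_j(f^j)\}^p\ge1+t_j$. The total cost of the anchors is thus at least
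\begin{equation}\label{eq:anchors}
4E+(k-E-E')+\sum_jt_j\ge k+2E+\sum_jt_j.
\end{equation}

\emph{Probes.} Say that a center \emph{threatens} site $j\ge1$ if its distance from $a_j$ in the address coordinates is less than $10$. A center threatens at most one site, and it is at distance at least $10$ from the probes of all other sites. Call site $j\ge1$ \emph{spoiled} if it has no regular center or is threatened by an irregular center. At most $4E$ sites are spoiled. For these sites, set $y_{ji}=1$. For an unspoiled site, let $y_{ji}$ be the sign of the $e'_i$-coordinate of $f^j$, with the sign of zero taken to be $1$.

Consider the probe $a_j+10se'_i$ of an unspoiled site. The $e'_i$-coordinate of $f^j$ has absolute value at most $1+t_j$, so the probe is at distance at least $10-\one\{s=y_{ji}\}-t_j$ from $f^j$. The only other center that can threaten site $j$ is the regular center $f^0$, if it exists. Its first address coordinate is at most $t_0$, so it is at distance at least $10-t_0$ from the probe.

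Put $t'_j=t_j+t_0\one\{f^0\text{ threatens }j\}$. We have shown that the $p$-th power of the distance from the probe to $F$ is at least
\[
(10-\one\{s=y_{ji}\})^p-p10^{p-1}t'_j.
\]
Moreover, $\sum_{j\ge1}t'_j\le\sum_{j\ge0}t_j$. The probes of each site have total weight $\mu$. Hence the total cost of the probes falls short of their contribution to $\Phi(y)$ by at most
\[
4E\mu10^p+\mu p10^{p-1}\sum_jt_j\le2E+\sum_jt_j.
\]
Adding \eqref{eq:anchors} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
By Lemma~\ref{lem:decode}, the optimum of the weighted instance is $\min_y\Phi(y)\le3k/2\le3K$. Any $(1+\eps)$-approximation $F$ therefore satisfies
\[
\frac{\mu\Gamma\eta}{2d'}\big(\|\theta\|_1-\langle y(F),\theta\rangle\big)\le3\eps K.
\]
By the choice of $\eta$, this gives $\langle y(F),\theta\rangle\ge\|\theta\|_1-D/10$, which implies \eqref{eq:corr}.

Scale the points by $1/20$. Scale the weights of the anchors and probes so that they sum to $\sigma=\frac32\,20^p\tau$, which is less than $1$ for small $\tau$, and give the atom the remaining mass. The original weights sum to $k+\mu K\in[k,3k/2]$, so $\tau\le\OPT=O(\tau)$.

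Let $\nu\le\sigma$ be the total probability of the probes. Only two probabilities depend on $\theta_{ji}$, namely $\nu(1\pm\eta\theta_{ji})/(2D)$. The Fisher information matrix is therefore diagonal, with entries
\[
\frac{\nu\eta^2}{D(1-\eta^2\theta_{ji}^2)}=O\left(\frac{\tau\eps^2}D\right).
\]
Lemma~\ref{lem:finger} gives $n=\Omega(D^2/(\eps^2\rho^2\tau))$, and $D=\Omega(kd)$.
\end{proof}

\subsection{The Euclidean Norm}
\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $d'=\lceil d/2\rceil$ and $s=1/16$. In the first $d-d'$ coordinates, choose sites $a_1,\dots,a_K$ of norm $1/4$ at pairwise distances at least $1/4$. Scaled random sign vectors have this property with positive probability, since $d\ge C\log k$.

We choose an integer $t$ and a number $\sigma\le1/2$ below. With probability $1-\sigma$, a sample is the origin. Otherwise, pick $j\in[K]$ uniformly and let
\[
x=a_j+s\bar\xi/\sqrt{d'}.
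\]
Here $\bar\xi$ is supported on the last $d'$ coordinates, and each $\bar\xi_i$ is independently the average of $t$ independent signs with mean $\theta_{ji}/2$. Given $j$, the mean of $x$ is $\mu_j=a_j+s\theta_j/(2\sqrt{d'})$. Hoeffding's and Jensen's inequalities give $(\E\|x-\mu_j\|^p)^{1/p}\le C_1s/\sqrt t$, where $C_1$ depends only on $p$. Using the centers $0,\mu_1,\dots,\mu_K$, we get $\OPT\le\sigma(C_1s/\sqrt t)^p$. Fix $t$ so that
\[
\zeta:=(A^{1/p}+1)C_1/\sqrt t\le1/40.
\]

\emph{The optimum is not too small.} Two independent points from the same site differ in each of the last $d'$ coordinates independently with probability at least $1/4$. When they differ in a coordinate, they do so by at least $2s/(t\sqrt{d'})$. Except with probability $e^{-\Omega(d)}\le1/(4k^2)$, they differ in at least $d'/16$ coordinates and are at distance at least $s/(2t)$. Points from different sites are farther apart. Conditioned on $x\ne0$, a ball of radius $s/(5t)$ therefore has mass at most $1/(2k)$. Hence $\OPT\ge\frac\sigma2(s/(5t))^p$. We choose $\sigma$ to make this bound equal to $\tau$, which is possible for $\tau\le c_A$.

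\emph{Decoding.} Let $\cost(F)\le A\cdot\OPT$. Minkowski's and Jensen's inequalities give
\[
\frac1K\sum_j\kappa(\mu_j,F)\le\zeta s.
\]
The atom has mass at least $\sigma$, so also $\kappa(0,F)\le s$. Say that a center is near site $j$ if its distance from $a_j$ is less than $1/8$. No center is near two sites, and the center closest to the origin is near none. A center that is not near site $j$ is at distance at least $s$ from $\mu_j$. Thus at most $\zeta K$ sites have no near center. By counting centers, at most $\zeta K$ sites have more than one. For both kinds of site, set $y_j=0$.

If site $j$ has a unique near center $f$, obtain $y_j$ by multiplying the last $d'$ coordinates of $f$ by $2\sqrt{d'}/s$ and clipping them to $[-1,1]$. Then
\[
\frac{\|y_j-\theta_j\|_1}{d'}\le\min\Big\{2,\frac{2\|f-\mu_j\|}s\Big\}\le\frac{2\kappa(\mu_j,F)}s.
\]
Altogether $\|y-\theta\|_1\le4\zeta D\le D/10$, which implies \eqref{eq:corr}.

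\emph{Information.} Regard the site and all $td'$ signs as the observation, of which $x$ is a function. Each sign has Fisher information at most $1/3$ about its parameter, and a given site is chosen with probability $\sigma/K$. The information matrix is diagonal with entries at most $\sigma t/(3K)$. Lemma~\ref{lem:finger} gives $n=\Omega(KD/(\sigma t\rho^2))\ge c_Ak^2d/(\rho^2\tau)$.
\end{proof}

\end{document}
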